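\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amssymb,amsfonts,bm}
\usepackage{dsfont}
\usepackage{hyperref}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Principal Minor Solution of the Dyson Brownian Motion Model for Weak Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the model of Gerbino, Le Doussal, Giachetti and De Luca, in which an $n$-level system is continuously monitored through random observables from the Gaussian unitary ensemble (GUE). For perfect measurements, we give a short proof of their exact joint law for the eigenvalues of the density matrix, for every size, every time and every initial state of full rank. The proof does not follow the motion of the eigenvalues. The logarithms of the ratios of consecutive principal minors of a Gram matrix are independent Brownian motions with drift, and a change of variables at fixed time turns them into the diagonal entries of a GUE matrix with a source. No singular stochastic equation, Fokker--Planck equation, non-crossing formula or limit of initial conditions is needed. For imperfect measurements at fixed positive dephasing, an induction on moments shows that in any stationary state the rescaled spectrum converges, as $n\to\infty$, to the inverse-Marchenko--Pastur law obtained by the same authors.
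\end{abstract}

\maketitle

\section{Introduction}

Weak monitoring drives a mixed quantum state towards a pure one. In many-body systems the speed of this process distinguishes the two sides of a measurement-induced phase transition~\cite{Skinner,Li,Gullans}, and the slowly purifying side is naturally described by random matrices. Gerbino, Le Doussal, Giachetti and De Luca~\cite{GLGD} studied such a model, where a new observable is drawn from the GUE at every instant. Their main result is the exact joint law of the eigenvalues of the density matrix under perfect measurements, with Born's rule included, at any time and in any dimension $n$. For imperfect measurements they also found the stationary spectral density at large $n$, by neglecting a subleading part of the noise.

Without Born's weight, the problem is that of the singular values of Brownian motion on $GL(n,\mathbb C)$, and the solutions known to us follow two routes. The first one~\cite{JO,Ipsen,BSC}, taken in Ref.~\cite{GLGD} and recently extended to the orthogonal class~\cite{GKGDT}, follows the eigenvalues. One derives their singular stochastic equation, conjugates its generator to a free Laplacian, applies the Karlin--McGregor formula, and finally lets the starting points coalesce. A rigorous version must also control collisions and the entrance from a degenerate spectrum, which is the physical initial condition. The second route, which goes back to Gangolli~\cite{Gangolli}, is harmonic analysis. It rests on the explicit spherical functions of Gelfand and Naimark~\cite{GN} and on the inversion of the spherical transform, see Refs.~\cite{KK,KZ} for its random matrix form. By comparing these functions with the Harish-Chandra--Itzykson--Zuber (HCIZ) integral, Klyachko~\cite{Klyachko} related products of random matrices to sums, see also Refs.~\cite{RV,Maher}. His correspondence is the closest precedent of what follows.

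In this paper we show that the law can be identified without an equation for the eigenvalues and without evaluating any spherical function. The argument consists of It\^o's formula for $\log\det$, the Jacobian of the map $y\mapsto\log y$, and the fact that a Fourier transform determines a measure. Its ingredients are classical. Following volumes in place of singular values is the standard way to compute Lyapunov exponents~\cite{Newman,NRW,Forrester}. The eigenvalues of the corners of a randomly rotated matrix are known to be uniformly distributed~\cite{GN,Baryshnikov,Neretin}. Their logarithms were used in Poisson geometry to compare positive matrices with Hermitian ones~\cite{FR,AM}. Our contribution is the observation that these facts fit together directly: the Jacobian of the logarithm is exactly the factor that removes the drift of the volumes, and what remains is Gaussian.

We obtain one formula, Equation~\eqref{eq:main}, for all initial states of full rank, degenerate or not. It contains both the propagator and the infinite-temperature density of Ref.~\cite{GLGD}, with their normalizations. We then turn to imperfect measurements at fixed dephasing, and prove the large-$n$ stationary density by a separate short argument that keeps the whole noise. We take for granted only textbook material: basic stochastic calculus, the fact that the stochastic Schr\"odinger equation preserves density matrices, and the GUE eigenvalue density.

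\section{Preliminaries on Invariant Matrices and Their Corners}
\label{sec:prelim}

A random $n\times n$ Hermitian matrix, or a measure on such matrices, is called invariant if it is unchanged in law by $W\to UWU^\dag$ for every unitary $U$. Given its spectrum, an invariant matrix is a Haar rotation of a diagonal one. We list eigenvalues in decreasing order, write $W^{(k)}$ for the upper left $k\times k$ corner, and set
\begin{equation}
\vec\eta(W)=(W_{11},\dots,W_{nn})\,,\qquad
\Delta(\vec y)=\prod_{\alpha<\beta}(y_\alpha-y_\beta)\,,\qquad
c_n=\prod_{k=1}^{n-1}k!\,.
\end{equation}
We need two known facts, and include their proofs.

First, \emph{a finite invariant measure is determined by its marginal on the diagonal $\vec\eta$}. Indeed, its Fourier transform $A\mapsto\int e^{i\tr AW}$ is invariant under conjugation of $A$, and for diagonal $A$ it involves only $\vec\eta(W)$.

For the second fact, let $H=U\diag(\vec y)U^\dag$, with $U$ Haar distributed and $y_1>\dots>y_n$. Write $\vec z\prec\vec y$ for the interlacing $y_1>z_1>y_2>\dots>z_{n-1}>y_n$. The spectra $\vec z^{\,(k)}$ of the corners $H^{(k)}$, $k<n$, form the Gelfand--Tsetlin pattern of $H$. Then~\cite{GN,Baryshnikov}
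\begin{equation}
\label{eq:GT}
\text{\emph{the pattern is uniform on} }\ \{\vec z^{\,(1)}\prec\dots\prec\vec z^{\,(n-1)}\prec\vec y\,\}\,,\ \text{ \emph{with density} }\ c_n/\Delta(\vec y)\,.
\end{equation}
To see this, apply Cramer's rule to the last diagonal entry of $(u-H)^{-1}$:
\begin{equation}
\chi(u):=\det\big(u-H^{(n-1)}\big)=\sum_\alpha\pi_\alpha\prod_{\beta\neq\alpha}(u-y_\beta)\,,\qquad \pi_\alpha=|U_{n\alpha}|^2\,.
\end{equation}
A row of $U$ is a normalized complex Gaussian vector, so $\vec\pi$ is uniform on the simplex. By Lagrange interpolation, $\vec\pi\mapsto\chi$ is an affine bijection from the hyperplane $\sum_\alpha\pi_\alpha=1$ onto the monic polynomials of degree $n-1$. All the $\pi_\alpha$ are positive exactly when $(-1)^{\alpha-1}\chi(y_\alpha)>0$ for all $\alpha$, that is, when the roots $\vec z$ of $\chi$ satisfy $\vec z\prec\vec y$. The Jacobian from roots to coefficients is $\Delta(\vec z)$, so $\vec z$ has density $(n-1)!\,\Delta(\vec z)/\Delta(\vec y)$ on this set. The constant follows by taking $f_j(u)=u^{n-j}$ in
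\begin{equation}
\label{eq:rows}
\int_{\vec z\prec\vec y}d\vec z\,\det_{\alpha,j<n}\big[f_j'(z_\alpha)\big]
=\det_{\alpha,j<n}\big[f_j(y_\alpha)-f_j(y_{\alpha+1})\big]
=\det_{\alpha,j\le n}\big[f_j(y_\alpha)\big]\,,\qquad f_n\equiv1\,.
\end{equation}
The corner $H^{(n-1)}$ is again invariant, so we can iterate. The ratios of Vandermonde determinants telescope and give Equation~\eqref{eq:GT}.

\section{The Model}

\subsection{Stochastic Schr\"odinger Equation}

In Ref.~\cite{GLGD} the measurement rate is $\Gamma=n\gamma$. We use the dimensionless time
\begin{equation}
s=4\gamma t\,.
\end{equation}
Let $G$ be a GUE matrix with density proportional to $e^{-\tr G^2/2}$, and let $X$ be a Hermitian Brownian motion, with $X_s$ distributed as $\sqrt s\,G$. Its It\^o rules are
\begin{equation}
\label{eq:ito}
dX\,A\,dX=(\tr A)\,\id\,ds\,,\qquad \tr(A\,dX)\,dX=A\,ds\,.
\end{equation}
With $dX=2\sqrt\Gamma\,d\hat O$, where $d\hat O$ is the random observable increment of Ref.~\cite{GLGD}, the model reads
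\begin{equation}
\label{eq:sse}
d\rho=\frac{1+x}{4}\,(\id-n\rho)\,ds+\frac12\{dX,\rho\}-\rho\,\tr(\rho\,dX)\,.
\end{equation}
Here $x\ge0$ is the extra dephasing, and measurements are perfect when $x=0$. As in Ref.~\cite{GLGD}, the random unitary part of the evolution is omitted, because it does not change the law of the spectrum. The solution of Equation~\eqref{eq:sse} remains a density matrix~\cite{BG}, and it is unique in law because the coefficients are polynomial.

\subsection{Mapping to a Linear Equation}
\label{sec:linear}

For $x=0$ we use the usual linear form of the dynamics~\cite{BG}. An initial state of full rank can be written as $\rho_0=e^L/\tr e^L$, where $L$ is Hermitian with eigenvalues $\vec w^{\,0}$. The infinite-temperature state is $L=0$. Let $R$ be a Hermitian Brownian motion and $U$ an independent Haar unitary, and denote their average by $\langle\dots\rangle_0$. Define
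\begin{equation}
\label{eq:M}
dM=\Big(\frac12\,dR+\frac n8\,ds\Big)M\,,\qquad M_0=e^{L/2}\,U\,.
\end{equation}
The matrix $M$ stays invertible, since the solution of $dN=N(-\frac12dR+\frac n8ds)$ with $N_0=M_0^{-1}$ satisfies $d(NM)=0$.

Set $\tilde\rho=MM^\dag$ and $\rho=\tilde\rho/\tr\tilde\rho$. The rules~\eqref{eq:ito} give $d\tilde\rho=\frac12\{dR,\tilde\rho\}+\frac14(n\tilde\rho+\id\tr\tilde\rho)\,ds$. Hence
\begin{equation}
\label{eq:Z}
Z_s:=e^{-ns/2}\,\frac{\tr\tilde\rho_s}{\tr e^L}\qquad\text{obeys}\qquad dZ=Z\tr(\rho\,dR)\,,\quad Z_0=1\,,
\end{equation}
and It\^o's formula for the quotient $\rho$ gives
\begin{equation}
d\rho=\frac14(\id-n\rho)\,ds+\frac12\{dR,\rho\}-\rho\tr(\rho\,dR)-\big(\rho^2-\rho\tr\rho^2\big)\,ds\,.
\end{equation}
This is Equation~\eqref{eq:sse} with $x=0$ and $dX=dR-\rho\,ds$. Since $\tr\rho^2\le1$, Girsanov's theorem applies, and $X$ is a Hermitian Brownian motion up to time $s$ under the weight $Z_s$. The Born average is therefore
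\begin{equation}
\label{eq:born}
\langle\dots\rangle=\langle Z_s\,\dots\rangle_0\,,
\end{equation}
while $\langle\dots\rangle_0$ is the average over unbiased outcomes.

We will work with the Gram matrix of the columns of $M$, and with its logarithm:
\begin{equation}
Y_s=M_s^\dag M_s=e^{W_s}\,.
\end{equation}
It has the same spectrum as $\tilde\rho_s$. If $\vec w$ is the spectrum of $W_s$, the eigenvalues of $\rho_s$ are thus $\lambda_\alpha=e^{w_\alpha}/\sum_\beta e^{w_\beta}$, and the problem is to find the law of $\vec w$. Because $M_s$ carries the independent factor $U$ on its right, $W_s$ is invariant under $\langle\dots\rangle_0$ at all times. In particular $W_0=U^\dag LU$.

\section{The $n=2$ Case}

One qubit already displays the mechanism, although this section is not needed for the proof. Let $W$ be invariant with eigenvalues $w_1>w_2$, and set $\omega=(w_1-w_2)/2$. The height of a uniform point on the Bloch sphere is uniform, so $W_{11}$ is uniform on $[w_2,w_1]$. For the same reason $(e^W)_{11}$ is uniform on $[e^{w_2},e^{w_1}]$. Put $\xi_1=\log(e^W)_{11}$ and $\xi_2=w_1+w_2-\xi_1$. Then $(\xi_1,\xi_2)$ lives on the same segment as $(W_{11},W_{22})$, with relative density
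\begin{equation}
\frac{w_1-w_2}{e^{w_1}-e^{w_2}}\,e^{\xi_1}=\frac{\omega}{\sinh\omega}\;e^{(\xi_1-\xi_2)/2}\,.
\end{equation}
The first factor depends only on the spectrum. The second is the weight that gives drifts $\pm1/2$ to two independent Brownian motions. We now show that $\xi_1$ and $\xi_2$ are exactly such Brownian motions, and that all of this holds for every $n$.

\section{Dynamics of the Principal Minors}

For a positive definite matrix $Y$, define $\vec\xi(Y)\in\mathbb R^n$ by
\begin{equation}
\xi_1+\dots+\xi_k=\log\det Y^{(k)}\,,\qquad k=1,\dots,n\,.
\end{equation}
For a Hermitian matrix $W$ with spectrum $\vec w$, we also set
\begin{equation}
\label{eq:J}
J(W)=\prod_{\alpha<\beta}\frac{\sinh[(w_\alpha-w_\beta)/2]}{(w_\alpha-w_\beta)/2}\ \ge1\,,\qquad v_k=\frac{n+1}{2}-k\,.
\end{equation}
A factor with $w_\alpha=w_\beta$ is equal to one, so $J$ is continuous. Note that $|\vec v|^2=(n^3-n)/12$.

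\subsection{Stochastic Evolution of the Minors}

Let $C_k$ be the $n\times k$ matrix of the first $k$ columns of $M$, so that $Y^{(k)}=C_k^\dag C_k$. Let $P_k=C_k(Y^{(k)})^{-1}C_k^\dag$ be the orthogonal projector on their span, with $P_0=0$. Equation~\eqref{eq:M} gives $dY^{(k)}=C_k^\dag\,dR\,C_k+\frac n2Y^{(k)}ds$, and therefore
\begin{equation}
d\log\det Y^{(k)}=\tr(P_k\,dR)+\frac{nk}{2}\,ds-\frac12\tr(P_k\,dR\,P_k\,dR)
=\tr(P_k\,dR)+\frac{k(n-k)}{2}\,ds\,.
\end{equation}
Taking differences, $d\xi_k=dB_k+v_k\,ds$ with $dB_k=\tr[(P_k-P_{k-1})\,dR]$. The matrices $P_k-P_{k-1}$ are mutually orthogonal projectors of rank one, so $dB_k\,dB_l=\delta_{kl}\,ds$. By L\'evy's characterization, under $\langle\dots\rangle_0$ we have
\begin{equation}
\label{eq:xi}
\vec\xi(Y_s)=\vec\xi(Y_0)+\vec B_s+s\,\vec v\,,
\end{equation}
where $\vec B$ is a standard Brownian motion in $\mathbb R^n$, independent of $Y_0$.

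\subsection{Mapping to Diagonal Entries}

Let $W$ be invariant, with a fixed simple spectrum $\vec w$. We compare the pattern of $W$ with the entrywise logarithm of the pattern of $e^W$. The logarithm is increasing, so both lie in the same polytope, the one with top row $\vec w$. In the first, the sum of row $k$ is a trace, $\eta_1+\dots+\eta_k$. In the second, it is the logarithm of a determinant, $\xi_1+\dots+\xi_k$.

By Equation~\eqref{eq:GT}, the first has density $c_n/\Delta(\vec w)$. The second has density $c_n/\Delta(e^{\vec w})$ times the Jacobian of the exponential, which is the product of all the corner eigenvalues of $e^W$:
\begin{equation}
\prod_{k<n}e^{\xi_1+\dots+\xi_k}=e^{\sum_k(n-k)\xi_k}\,.
\end{equation}
Since $\Delta(e^{\vec w})=J(W)\,\Delta(\vec w)\,e^{\frac{n-1}{2}\sum_\alpha w_\alpha}$ and $\sum_\alpha w_\alpha=\sum_k\xi_k$, the ratio of the second density to the first is $e^{\vec v\cdot\vec\xi}/J(W)$. Thus, for every bounded continuous $f$,
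\begin{equation}
\label{eq:transfer}
\E\left[\frac{f\big(\vec\eta(W)\big)}{J(W)}\right]
=\E\left[f\big(\vec\xi(e^W)\big)\,e^{-\vec v\cdot\vec\xi(e^W)}\right].
\end{equation}
Both sides are Haar integrals of continuous functions, so they are continuous in $\vec w$ and the identity extends to degenerate spectra. It can then be averaged over any law of $\vec w$, with integrability ensured by the case $f=1$ and by $J\ge1$. Hence \emph{Equation~\eqref{eq:transfer} holds for every invariant random matrix $W$}.

\section{Perfect Measurements}

\subsection{Exact Law at Finite Time}

Let $\vec a\in\mathbb R^n$. We use Equation~\eqref{eq:transfer} at time $s$, then Equation~\eqref{eq:xi}, then Equation~\eqref{eq:transfer} at time $0$:
\begin{equation}
\label{eq:chain}
\left\langle\frac{e^{i\vec a\cdot\vec\eta(W_s)}}{J(W_s)}\right\rangle_0
=\Big\langle e^{(i\vec a-\vec v)\cdot\vec\xi(Y_s)}\Big\rangle_0
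=e^{-\frac s2(|\vec a|^2+|\vec v|^2)}\Big\langle e^{(i\vec a-\vec v)\cdot\vec\xi(Y_0)}\Big\rangle_0
=\frac{e^{-\frac s2|\vec v|^2}}{J(L)}\;e^{-\frac s2|\vec a|^2}\Big\langle e^{i\vec a\cdot\vec\eta(W_0)}\Big\rangle_0\,.
\end{equation}
The last two factors form the characteristic function of the diagonal of $W_0+\sqrt s\,G$, with $G$ independent of $W_0$. A finite invariant measure is determined by its diagonal. So the law of $W_s$, weighted by $1/J$, equals $e^{-s|\vec v|^2/2}/J(L)$ times the law of $W_0+\sqrt s\,G$. The spectrum of this last matrix is distributed as that of $L+\sqrt s\,G$. Multiplying back by $J$ and by the Born weight~\eqref{eq:Z} completes the proof of the main result.

\emph{Let $x=0$. For every $n$, every $s=4\gamma t>0$, every initial state of full rank $\rho_0=e^L/\tr e^L$ and every non-negative measurable function $F$ of the spectrum,}
\begin{equation}
\label{eq:main}
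\boxed{\ \langle F(W_s)\rangle=e^{-sE_n/2}\;\frac{\E\big[h(L+\sqrt s\,G)\,F(L+\sqrt s\,G)\big]}{h(L)}\ }
\end{equation}
\emph{where}
\begin{equation}
h(W)=J(W)\tr e^W\,,\qquad E_n=|\vec v|^2+n=\frac{n^3+11n}{12}\,.
\end{equation}
\emph{For unbiased outcomes the same formula holds with $J$ in place of $h$ and $|\vec v|^2$ in place of $E_n$.}

The matrix $\tilde\rho$ is a Markov process under both averages, and the right-hand side depends on $L$ only through $\vec w^{\,0}$. Hence $\vec w$ is itself a Markov process, with transition probabilities given by Equation~\eqref{eq:main}.

\subsection{Explicit Densities}

All densities below refer to the sector $w_1>\dots>w_n$. The eigenvalues of $\sqrt s\,G$ have the GUE density
\begin{equation}
\label{eq:gue}
q_s(\vec w)=\frac{\Delta(\vec w)^2\,e^{-|\vec w|^2/2s}}{c_n\,(2\pi)^{n/2}\,s^{n^2/2}}\,.
\end{equation}
For the infinite-temperature initial state we simply set $L=0$ in Equation~\eqref{eq:main}, and find
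\begin{equation}
\label{eq:P}
P(\vec w,s)=\frac{e^{-sE_n/2}}{n\,c_n\,(2\pi)^{n/2}\,s^{n^2/2}}\,\Big(\sum_\alpha e^{w_\alpha}\Big)\,e^{-|\vec w|^2/2s}\prod_{\alpha<\beta}\Big[2(w_\alpha-w_\beta)\sinh\frac{w_\alpha-w_\beta}{2}\Big]\,.
\end{equation}
When the $w^0_\alpha$ are distinct, the eigenvalues of $L+\sqrt s\,G$ have the classical density~\cite{BH,Johansson}
\begin{equation}
\label{eq:source}
q_s(\vec w\,|\,\vec w^{\,0})=\frac{\Delta(\vec w)}{\Delta(\vec w^{\,0})}\,\det_{1\le\alpha,\beta\le n}\frac{e^{-(w_\alpha-w^0_\beta)^2/2s}}{\sqrt{2\pi s}}\,,
\end{equation}
which is rederived in Appendix~\ref{app:source}. Equation~\eqref{eq:main} then reads
\begin{equation}
\label{eq:prop}
P(\vec w,s\,|\,\vec w^{\,0})=e^{-sE_n/2}\,\frac{\sum_\alpha e^{w_\alpha}}{\sum_\alpha e^{w^0_\alpha}}\,\prod_{\alpha<\beta}\frac{\sinh\frac{w_\alpha-w_\beta}{2}}{\sinh\frac{w^0_\alpha-w^0_\beta}{2}}\;\det_{1\le\alpha,\beta\le n}\frac{e^{-(w_\alpha-w^0_\beta)^2/2s}}{\sqrt{2\pi s}}\,.
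\end{equation}
With $s=4\gamma t$, Equations~\eqref{eq:P} and~\eqref{eq:prop} are the joint density and the propagator of Ref.~\cite{GLGD}. Dividing them by $Z_s$ gives the densities for unbiased outcomes.

\subsection{An Equivalent Formulation}

At infinite temperature and for unbiased outcomes, $\vec w$ is known to be distributed as the spectrum of $\sqrt s\,G+s\diag(\vec v)$~\cite{JO,GLGD}. Born's rule has an equally simple description. Let $\vec\mu=\vec v+(1,0,\dots,0)$, so that $|\vec\mu|^2=E_n$. At fixed spectrum $\vec\eta$ and $\vec\xi$ are bounded, so we may take $f(\vec\eta)=e^{\vec\mu\cdot\vec\eta}$ in Equation~\eqref{eq:transfer}:
\begin{equation}
\E\big[e^{\vec\mu\cdot\vec\eta(W)}\big]=J(W)\,\E\big[(e^W)_{11}\big]=h(W)/n\,.
\end{equation}
For $L=0$, the weight in Equation~\eqref{eq:main} can therefore be replaced by $e^{\vec\mu\cdot\vec\eta-s|\vec\mu|^2/2}$, which shifts the mean of the Gaussian matrix. Under Born's rule, $\vec w$ is thus distributed as the spectrum of $\sqrt s\,G+s\diag(\vec\mu)$: only the largest drift changes, and it increases by one.

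\section{Stationary Spectrum at $x>0$ and Large $n$}

We now fix $x>0$ and set $\theta=2/x$. For each $n$, let $\langle\dots\rangle$ denote any stationary law of Equation~\eqref{eq:sse}. At least one exists, because the process is Feller on a compact set. This section is independent of the proof above.

Let $p_k=\tr\rho^k$, so that $p_0=n$ and $p_1=1$. For $k\ge2$,
\begin{equation}
dp_k=k\tr(\rho^{k-1}d\rho)+\frac k2\sum_{i+j=k-2}\tr(\rho^i\,d\rho\,\rho^j\,d\rho)\,.
\end{equation}
By Equation~\eqref{eq:ito}, each term of the sum equals
\begin{equation}
\Big[\tfrac14\big(p_{i+2}\,p_j+2p_{i+1}\,p_{j+1}+p_i\,p_{j+2}\big)-2p_{k+1}+p_2\,p_k\Big]ds\,.
\end{equation}
Collecting terms, we get the exact equation
\begin{equation}
\label{eq:pk}
dp_k=\bigg[\frac{kx}{4}(p_{k-1}-np_k)+\frac k2\sum_{j=1}^{k-1}p_j\,p_{k-j}+\binom k2(p_2\,p_k-2p_{k+1})\bigg]ds+k\tr\big[(\rho^k-p_k\rho)\,dX\big]\,.
\end{equation}
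We have $p_{k+1}\le p_k$, $p_2\le1$ and $p_{2k}\le p_k^2$. So the third drift term is at most $k^2p_k$ in absolute value, and the quadratic variation of the noise is at most $2k^2p_k^2\,ds$.

Let $m_k=n^{k-1}p_k$ be the moments of the empirical distribution of the rescaled eigenvalues $\ell_\alpha=n\lambda_\alpha$, and set
\begin{equation}
b_k=m_{k-1}+\theta\sum_{j=1}^{k-1}m_j\,m_{k-j}\,.
\end{equation}
For every integer $q\ge1$, the drift of $m_k^q$ is then $\frac14qkxn\,m_k^{q-1}(b_k-m_k)+O(m_k^q)$, with a constant that depends only on $k$ and $q$. At fixed $n$ all these quantities are bounded, so the stationary average of the drift vanishes:
\begin{equation}
\label{eq:stat}
\langle m_k^q\rangle=\big(1+O(1/n)\big)\,\langle m_k^{q-1}\,b_k\rangle\,.
\end{equation}

Define the numbers
\begin{equation}
\label{eq:rec}
a_1=1\,,\qquad a_k=a_{k-1}+\theta\sum_{j=1}^{k-1}a_j\,a_{k-j}\quad(k\ge2)\,.
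\end{equation}
We show by induction that $m_k\to a_k$ in every $L^q$, $q<\infty$, as $n\to\infty$. This is clear for $m_1=1$. If it holds for all indices below $k$, then $b_k\to a_k$ in every $L^q$. Equation~\eqref{eq:stat} with $q=1$ gives $\langle m_k\rangle\to a_k$. For general $q$, H\"older's inequality gives $\|m_k\|_q\le(1+O(1/n))\,\|b_k\|_q$, and the right-hand side tends to $a_k$. Taking $q=2$, the variance of $m_k$ tends to zero. Since $m_k$ is also bounded in every $L^q$, it converges in all of them.

In Appendix~\ref{app:imp} we check that the $a_k$ are the moments of the probability density
\begin{equation}
\label{eq:imp}
f_{\rm IMP}(\ell)=\frac{\sqrt{(\ell_+-\ell)(\ell-\ell_-)}}{2\pi\theta\,\ell^2}\,,\qquad \ell_-\le\ell\le\ell_+\,,\qquad \ell_\pm=\big(\sqrt{1+\theta}\pm\sqrt\theta\big)^2\,.
\end{equation}
A compactly supported law is determined by its moments. Therefore, \emph{for fixed $x>0$ and any choice of stationary laws, the empirical distribution of the $n\lambda_\alpha$ converges weakly, in probability, to $f_{\rm IMP}$ as $n\to\infty$}. In the variable $\tilde\lambda=\theta\ell$, this is the inverse-Marchenko--Pastur density of Ref.~\cite{GLGD}.

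\section{Conclusions}

We have derived the finite-time law of Ref.~\cite{GLGD}, for perfect measurements and any initial state of full rank, from two identities. Equation~\eqref{eq:xi} contains the dynamics and describes independent Brownian motions. Equation~\eqref{eq:transfer} is a change of variables at fixed time. In this picture the hyperbolic sines come from the ratio of the volumes of two polytopes. Degenerate initial spectra cause no difficulty, because the minors and the function $J$ are regular there. For fixed positive dephasing, the large-$n$ stationary density follows from the triangular structure of Equation~\eqref{eq:stat}.

The moments and entropies that Ref.~\cite{GLGD} deduces from these laws have not been revisited. The inverse-Wishart joint density found there solves the equation with truncated noise, and we make no claim about the stationary joint law of the full model at finite $n$. Finally, the uniformity in Equation~\eqref{eq:GT} is special to complex matrices, so the proof does not extend as it stands to the orthogonal class of Ref.~\cite{GKGDT}.

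\appendix

\section{GUE with a Source}
\label{app:source}

Equation~\eqref{eq:source} is used only to rewrite Equation~\eqref{eq:main} as the determinant~\eqref{eq:prop}. We include the standard proof. For $H$ as in Section~\ref{sec:prelim} and distinct real $a_1,\dots,a_n$, the HCIZ formula~\cite{HC,IZ} is
\begin{equation}
\label{eq:hciz}
\E\big[e^{\vec a\cdot\vec\eta(H)}\big]=c_n\,\frac{\det[e^{a_jy_\alpha}]}{\Delta(\vec a)\,\Delta(\vec y)}\,.
\end{equation}
It follows by induction on $n$, as in Ref.~\cite{Shatashvili}, the case $n=1$ being trivial. A common shift of the $a_j$ multiplies both sides by the same factor, so we may assume $a_n=0$. The left-hand side then involves only $H^{(n-1)}$. With $\vec a\,'=(a_1,\dots,a_{n-1})$, it equals
\begin{equation}
\int_{\vec z\prec\vec y}d\vec z\;\frac{(n-1)!\,\Delta(\vec z)}{\Delta(\vec y)}\;c_{n-1}\frac{\det[e^{a_jz_\alpha}]}{\Delta(\vec a\,')\,\Delta(\vec z)}\,.
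\end{equation}
Equation~\eqref{eq:rows} with $f_j(u)=e^{a_ju}$, together with $\Delta(\vec a)=\Delta(\vec a\,')\prod_{j<n}a_j$, gives Equation~\eqref{eq:hciz}.

Now take $L=\diag(\vec w^{\,0})$. The law of $L+\sqrt s\,G$ has density $e^{\vec w^{\,0}\cdot\vec\eta/s-|\vec w^{\,0}|^2/2s}$ with respect to that of $\sqrt s\,G$. We average this density at fixed spectrum by Equation~\eqref{eq:hciz}, with $\vec a=\vec w^{\,0}/s$, and multiply by Equation~\eqref{eq:gue}. The result is Equation~\eqref{eq:source}.

\section{Moments of the Inverse-Marchenko--Pastur Law}
\label{app:imp}

By Equation~\eqref{eq:rec}, the series $A(z)=\sum_{k\ge1}a_kz^k$ solves $A=z+zA+\theta A^2$. Setting $a_0=1$, we obtain for large $|u|$
\begin{equation}
g(u):=\sum_{k\ge0}\frac{a_k}{u^{k+1}}=\frac{(1+2\theta)u-1-\sqrt{(u-\ell_-)(u-\ell_+)}}{2\theta u^2}\,,
\end{equation}
where we used $\ell_+\ell_-=1$ and $\ell_++\ell_-=2+4\theta$. The square root has its cut on $[\ell_-,\ell_+]$ and behaves as $u$ at infinity. Near $u=0$ it equals $-1+(1+2\theta)u+O(u^2)$, so $g$ has no pole there. Thus $g$ is analytic off the cut, bounded, and vanishes at infinity. On the cut, $-\pi^{-1}\operatorname{Im}g(\ell+i0)=f_{\rm IMP}(\ell)$. Cauchy's formula gives $g(u)=\int d\ell\,f_{\rm IMP}(\ell)/(u-\ell)$, and therefore $a_k=\int d\ell\,\ell^kf_{\rm IMP}(\ell)$ for all $k\ge0$.

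\begin{thebibliography}{99}

\bibitem{Skinner}
Skinner, B.; Ruhman, J.; Nahum, A. Measurement-induced phase transitions in the dynamics of entanglement. {\em Phys. Rev. X} {\bf 2019}, {\em 9}, 031009.

\bibitem{Li}
Li, Y.; Chen, X.; Fisher, M.P.A. Quantum Zeno effect and the many-body entanglement transition. {\em Phys. Rev. B} {\bf 2018}, {\em 98}, 205136.

\bibitem{Gullans}
Gullans, M.J.; Huse, D.A. Dynamical purification phase transition induced by quantum measurements. {\em Phys. Rev. X} {\bf 2020}, {\em 10}, 041020.

\bibitem{GLGD}
Gerbino, F.; Le Doussal, P.; Giachetti, G.; De Luca, A. A Dyson Brownian motion model for weak measurements in chaotic quantum systems. {\em arXiv} {\bf 2024}, arXiv:2401.00822.

\bibitem{JO}
Jones, L.; O'Connell, N. Weyl chambers, symmetric spaces and number variance saturation. {\em ALEA} {\bf 2006}, {\em 2}, 91--118.

\bibitem{Ipsen}
Ipsen, J.R.; Schomerus, H. Isotropic Brownian motions over complex fields as a solvable model for May--Wigner stability analysis. {\em J. Phys. A} {\bf 2016}, {\em 49}, 385201.

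\bibitem{BSC}
Bulchandani, V.B.; Sondhi, S.L.; Chalker, J.T. Random-matrix models of monitored quantum circuits. {\em J. Stat. Phys.} {\bf 2024}, {\em 191}, 55.

\bibitem{GKGDT}
Gerbino, F.; Kim, D.; Giachetti, G.; De Luca, A.; Turkeshi, X. Universal purification dynamics in real non-unitary quantum processes. {\em arXiv} {\bf 2026}, arXiv:2603.10751.

\bibitem{Gangolli}
Gangolli, R. Asymptotic behaviour of spectra of compact quotients of certain symmetric spaces. {\em Acta Math.} {\bf 1968}, {\em 121}, 151--192.

\bibitem{GN}
Gelfand, I.M.; Naimark, M.A. Unitary representations of the classical groups. {\em Trudy Mat. Inst. Steklov} {\bf 1950}, {\em 36}.

\bibitem{KK}
Kieburg, M.; K\"osters, H. Products of random matrices from polynomial ensembles. {\em Ann. Inst. H. Poincar\'e Probab. Stat.} {\bf 2019}, {\em 55}, 98--126.

\bibitem{KZ}
Kieburg, M.; Zhang, J. Derivative principles for invariant ensembles. {\em arXiv} {\bf 2020}, arXiv:2007.15259.

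\bibitem{Klyachko}
Klyachko, A.A. Random walks on symmetric spaces and inequalities for matrix spectra. {\em Linear Algebra Appl.} {\bf 2000}, {\em 319}, 37--59.

\bibitem{RV}
R\"osler, M.; Voit, M. $SU(d)$-biinvariant random walks on $SL(d,\mathbb C)$ and their Euclidean counterparts. {\em arXiv} {\bf 2003}, arXiv:math/0309361.

\bibitem{Maher}
Maher, D.G. Wrapping Brownian motion and heat kernels II: symmetric spaces. {\em arXiv} {\bf 2010}, arXiv:1005.4747.

\bibitem{Newman}
Newman, C.M. The distribution of Lyapunov exponents: exact results for random matrices. {\em Commun. Math. Phys.} {\bf 1986}, {\em 103}, 121--126.

\bibitem{NRW}
Norris, J.R.; Rogers, L.C.G.; Williams, D. Brownian motions of ellipsoids. {\em Trans. Am. Math. Soc.} {\bf 1986}, {\em 294}, 757--765.

\bibitem{Forrester}
Forrester, P.J. Lyapunov exponents for products of complex Gaussian random matrices. {\em arXiv} {\bf 2012}, arXiv:1206.2001.

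\bibitem{Baryshnikov}
Baryshnikov, Y. GUEs and queues. {\em Probab. Theory Relat. Fields} {\bf 2001}, {\em 119}, 256--274.

\bibitem{Neretin}
Neretin, Y.A. Rayleigh triangles and non-matrix interpolation of matrix beta integrals. {\em Sb. Math.} {\bf 2003}, {\em 194}, 515--540.

\bibitem{FR}
Flaschka, H.; Ratiu, T. A convexity theorem for Poisson actions of compact Lie groups. {\em Ann. Sci. \'Ec. Norm. Sup\'er.} {\bf 1996}, {\em 29}, 787--809.

\bibitem{AM}
Alekseev, A.; Meinrenken, E. Ginzburg--Weinstein via Gelfand--Zeitlin. {\em arXiv} {\bf 2005}, arXiv:math/0506112.

\bibitem{BG}
Barchielli, A.; Gregoratti, M. {\em Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}; Springer: Berlin, Germany, 2009.

\bibitem{BH}
Br\'ezin, E.; Hikami, S. Correlations of nearby levels induced by a random potential. {\em Nucl. Phys. B} {\bf 1996}, {\em 479}, 697--706.

\bibitem{Johansson}
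Johansson, K. Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. {\em Commun. Math. Phys.} {\bf 2001}, {\em 215}, 683--705.

\bibitem{HC}
Harish-Chandra. Differential operators on a semisimple Lie algebra. {\em Am. J. Math.} {\bf 1957}, {\em 79}, 87--120.

\bibitem{IZ}
Itzykson, C.; Zuber, J.-B. The planar approximation. II. {\em J. Math. Phys.} {\bf 1980}, {\em 21}, 411--421.

\bibitem{Shatashvili}
Shatashvili, S.L. Correlation functions in the Itzykson--Zuber model. {\em Commun. Math. Phys.} {\bf 1993}, {\em 154}, 421--432.

\end{thebibliography}

\end{document}
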